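# Online Scaling with Regret Logarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online scaled gradient method of Gao, Chu, Ye and Udell competes with the scaling matrix that is best for its own trajectory. Its regret, like that of its later refinements, is polynomial in $LD$, where $L$ is the smoothness constant and $D$ is the size of the candidate set. For an $m$-dimensional candidate set, we reduce the regret over $K$ iterations to $\mathcal O(m\log(2K(1+LD)))$, using $K+o(K)$ oracle calls. For diagonal scaling and condition number $\kappa$, this replaces the best previous bound $\mathcal O(n\kappa^2)$ by $\mathcal O(n\log(2K\kappa))$. The result needs neither strong convexity nor differentiability. We also obtain a trajectory-based guarantee without the optimal value. Two lower bounds show that, on our function class, the regret is optimal for deterministic monotone methods and the resulting linear rate cannot be accelerated.

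## 1 Introduction

Consider the convex problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)$$
with optimal value $f^\star$. Suppose for now that $f$ is $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. A gradient step scaled by a matrix $P$ multiplies the optimality gap by
$$r_x(P)=\frac{f(x-P\nabla f(x))-f^\star}{f(x)-f^\star}.$$
Gao, Chu, Ye and Udell [1] learn $P$ from a convex set $\mathcal P$ by online gradient descent. Their main result [1, Theorem 4.1] is the trajectory-based guarantee
$$f(x^{K+1})-f^\star\le (f(x^1)-f^\star)\Big(\theta_K^\star+\frac{\rho_K}{K}\Big)^K,\qquad \theta_K^\star:=\min_{P\in\mathcal P}\frac1K\sum_{k=1}^K r_{x^k}(P).\tag{1}$$
Their regret is $\rho_K=\max\{4LD_F(1+LD_F)\sqrt K,\,8L^2D_F^2\}$, where $D_F$ is the Frobenius diameter of $\mathcal P$. Since $\theta^\star_K\le1-1/\kappa^\star$, where $\kappa^\star$ is the condition number under the best preconditioner in $\mathcal P$, the asymptotic complexity is $\mathcal O(\kappa^\star\log(1/\varepsilon))$. A later lookahead variant [2] uses two gradients per iteration and has regret $L^2\|P-P_1\|_F^2$ against $P$, where $P_1$ is the initial matrix. This is the best bound for (1) that we know of.

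A good preconditioner can have entries of size $1/\mu$, so even this regret can be of order $n\kappa^2$. The bound (1) then says nothing for $n\kappa^2$ iterations, although gradient descent halves the gap in $\mathcal O(\kappa)$. It is therefore natural to ask how small $\rho_K$ can be.

We show that a logarithm of the conditioning suffices, and that it is necessary for deterministic monotone methods.

**Contributions.**

- We prove (1) with $\rho_K=\mathcal O(m\log(2K(1+LD)))$, where $m=\dim\mathcal P$ and $D\le D_F$ bounds the spectral norm on $\mathcal P$. The method makes $K+\tilde{\mathcal O}(\sqrt{mK})$ oracle calls and does not use $L$, $\mu$ or $K$. A sharper form moves $\rho_K$ from the rate to the iteration count.
- We remove the knowledge of $f^\star$. One variant needs $\kappa^\star\log(1/\varepsilon)+\tilde{\mathcal O}(m)$ iterations, compared with the asymptotic $\mathcal O(\kappa^\star\log^2(1/\varepsilon))$ of [1, Theorem 4.3]. Another retains the full guarantee (1).
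- We prove lower bounds for both the regret and the rate.
- The main method computes centroids. We also give an explicit method with $\mathcal O(m^2)$ arithmetic per update, whose regret has $m^2$ in place of $m$.

### 1.1 Related literature

**Online scaling.** The ratio surrogate and the reduction from convergence to regret are due to [1]. The framework was developed further in [2, 3] and extended to stochastic and splitting methods in [4, 5]. These analyses are built on online gradient descent.

**Searching for a preconditioner.** Kunstner et al. [6] introduced cutting planes in the space of preconditioners. They pay logarithmically for the conditioning, with complexity $\mathcal O(\sqrt n\kappa^\star\log(1/\varepsilon))$ for the accepted steps. More recent worst-case bounds for an unknown diagonal metric are compared in [7, Table 37]. Such results rest on global curvature bounds. In (1), the comparator only has to be good on average and may even increase $f$ at some iterates, so a candidate cannot be discarded after one bad step.

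**Online learning with probes.** Bhaskara et al. [8] showed that taking the better of two probes can give horizon-independent regret. Di Gregorio et al. [9] obtain logarithmic regret from pairwise probes and continuous exponential weights, and [10] obtains it from about $\sqrt K$ hints. These bounds grow polynomially with the scale of the losses, which here is $(1+LD)^2$. Our analysis pays only its logarithm, and it sees each loss through at most two subgradients.

**Ideas we use.** Our learner combines the center-of-gravity method of Levin and Newman (see [13]) with exponential weights and their standard volume argument [11]. Averaging predictions with weights tilted by the learning rate comes from MetaGrad [12]. The lower bounds use resisting oracles in the manner of [13]. Acceleration was previously ruled out for some nonconvex classes [19, 20]; our instance for the rate is smooth and convex.

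## 2 Background and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products, and $[z]_\pm=\max\{\pm z,0\}$. Logarithms are natural. An oracle call at $x$ returns $f(x)$ and a subgradient $f'(x)$, which replaces $\nabla f(x)$ in $r_x$. We set
$$\Delta_k=f(x^k)-f^\star,\qquad \hat r_k=\Delta_{k+1}/\Delta_k .$$
We assume that none of $x^1,\dots,x^K$ is optimal, since otherwise the problem is solved.

### 2.1 Assumptions

**A1:** $f:\mathbb R^n\to\mathbb R$ is convex, attains its minimum, and satisfies $\|g\|^2\le2L(f(x)-f^\star)$ for all $x$ and $g\in\partial f(x)$.

**A2:** $\mathcal P\subset\mathbb R^{n\times n}$ is compact and convex, has dimension $m\ge1$, contains $0$, and satisfies $\|P\|\le D$ for all $P\in\mathcal P$.

Every $L$-smooth convex function with a minimizer satisfies A1, so both assumptions follow from those of [1]. We write $B_0:=(1+LD)^2$.

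### 2.2 Scaled gradient method with probes

To *probe* $P$ in iteration $k$ is to call the oracle at $y=x^k-Pf'(x^k)$. The next iterate is the best of $x^k$ and the probed points, as in the simple comparison oracle of [1]. Thus $f'(x^{k+1})$ is already known, and
$$\hat r_k\le\min\{1,\,r_{x^k}(P)\}\quad\text{for every probed }P.\tag{2}$$
A probe yields the matrix $G=-f'(y)f'(x^k)^\top$. By convexity,
$$\langle G,P-Q\rangle\ge\Delta_k\big(r_{x^k}(P)-r_{x^k}(Q)\big)\quad\text{for all }Q.\tag{3}$$

## 3 Online scaling with centroids

This section constructs the learner. The *feedback* of a probe at $P$ is the function
$$a(Q)=\lambda\langle G,P-Q\rangle,\qquad\lambda\in(0,\infty],$$
with the convention $\infty\cdot0=0$. The surrogates of Sections 4 and 5 differ only in the scale $\lambda$.

### 3.1 Scaling matrices and log-concave weights

We pair each candidate $Q$ with a learning rate $t$ and work on the convex set
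$$\mathcal C=\{(tQ,t):Q\in\mathcal P,\ 0<t\le1\},$$
which has dimension $m+1$. The function $t\langle G,P-Q\rangle$ is linear in $(tQ,t)$. The learner multiplies the weight of this point by $1+\psi(t\,a(Q))$, where
$$\psi(z)=e^{\min\{z,1\}/3}-1 .$$
The cap is harmless because, by (2), no comparator beats $\hat r_k$ by more than $1$. It allows the following estimate, which is uniform in the scale.

**Lemma 3.1** (Gain and loss). *Let $X$ be zero, or a bounded mean-zero random variable with a log-concave density. For $\lambda\in(0,\infty]$, put $\alpha^\pm=\mathbb E[\psi(\lambda X)]_\pm$. Then*
$$\alpha^+\le\tfrac{15}8\alpha^-\qquad\text{and}\qquad\alpha^+-\alpha^-\le11(\alpha^-)^2 .$$

With two probes, a candidate gains weight only if it may beat both, and it loses weight if either probe is certified to beat it. Since $15/8<2$, the total weight decreases.

### 3.2 Framework of the centroid method

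Let $W_k=\int_{\mathcal C}w_k$, and let $\mathbb E_k$ denote expectation under the density $w_k/W_k$.

> **Algorithm 1** (Centroid scaled gradient method)
>
> **input** $x^1$, $\mathcal P$, a rule for $\lambda$. Set $w_1\equiv1/\operatorname{vol}(\mathcal C)$.
>
> **for** $k=1,2,\dots$
>
> 1. Probe $P_{k,1}=\mathbb E_k[tQ]/\mathbb E_k[t]$, with feedback $a_{k,1}$. Put $Y=t\,a_{k,1}(Q)$ and $\alpha_k^-=\mathbb E_k[\psi(Y)]_-$.
> 2. If $\alpha_k^->\frac14\sqrt{m/k}$, probe $P_{k,2}=\mathbb E_k[tQ\mid Y>0]/\mathbb E_k[t\mid Y>0]$, with feedback $a_{k,2}$, and put $a_k=\min\{a_{k,1},a_{k,2}\}$. Otherwise put $a_k=a_{k,1}$.
> 3. Let $x^{k+1}$ be the best of $x^k$ and the probed points.
> 4. Set $w_{k+1}=w_k\cdot\big(1+\psi(t\,a_k(Q))\big)$.

**Lemma 3.2** (Total weight). *Each $w_k$ is log-concave and $W_k>0$. If iteration $k$ makes one probe, then $W_{k+1}\le(1+m/k)W_k$. If it makes two, then $W_{k+1}\le(1-\alpha_k^-/8)W_k$.*

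A comparator that did much better than the method would force $W_{K+1}$ to be large. Points with small $t$ keep $W_{K+1}$ from being very small, which limits the number of second probes. Define
$$R(K,B):=6(m+2)\log(2KB).$$

**Theorem 3.1.** *Let $1\le b\le B$, $\delta=1/(KB)$ and $P\in\mathcal P$. Suppose that numbers $c_1,\dots,c_K\in[-B,b]$ satisfy $a_k(Q)\ge c_k$ for all $Q\in(1-\delta)P+\delta\mathcal P$. Then*
$$\sum_{k=1}^Kc_k\le b\,\big(R(K,B)-1\big),\tag{4}$$
*and at most $128\sqrt{mK}\log(eKB)$ of the first $K$ iterations make a second probe. Inequality (4) also holds if the second probe is made whenever $Y\not\equiv0$.*

Table 1 summarizes the consequences for (1).

| Method | Uses $f^\star$ | Calls per iteration | Regret $\rho_K$ | Reference |
|---|---|---|---|---|
| Online gradient descent | Yes | $1$ | $\mathcal O(L^2D_F^2\sqrt K)$ | [1] |
| Lookahead | Yes | $2$ | $L^2D_F^2$ | [2] |
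| Centroid | Yes | $1+o(1)$ | $\mathcal O(m\Lambda)$ | Section 4 |
| Delayed centroid | No | $3$ | $\mathcal O(Tm\Lambda)$ | Section 5.2 |
| Space dilation | Yes | $2$ | $\mathcal O(m^2\Lambda)$ | Section 7 |

*Table 1: Bounds for smooth strongly convex $f$. Here $\Lambda=\log(2K(1+LD_F))$ and $T=\mathcal O(\min\{n,\sqrt\kappa\}\log(2K\kappa))$.*

## 4 Function value ratio surrogate

In this section $f^\star$ is known. Fix a resolution $\beta\in(0,1]$. The choice $\beta=1$ suffices for (1).

### 4.1 Surrogate loss

The first lemma is the reduction of [1, Theorem 3.1], applied to a subset of the iterations.

**Lemma 4.1** (Surrogate loss and measure). *For every nonempty $I\subseteq\{1,\dots,K\}$,*
$$\frac{\Delta_{K+1}}{\Delta_1}\le\Big(\frac1{|I|}\sum_{k\in I}\hat r_k\Big)^{|I|}\le\exp\Big(-\sum_{k\in I}(1-\hat r_k)\Big).$$

Assumption A1 enters the analysis only through the next bound.

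**Proposition 4.1** (Properties of $r_x$). *Under A1, for every non-optimal $x$, the function $r_x$ is convex and $0\le r_x(P)\le(1+L\|P\|)^2$.*

### 4.2 Online learning algorithm

Run Algorithm 1 with $\lambda=1/(\beta\Delta_k)$ in iteration $k$, and set
$$\rho_K:=\Big\lceil6(m+2)\log\frac{2K(1+LD)^2}{\beta}\Big\rceil .\tag{5}$$

**Lemma 4.2** (Learnability). *Under A1 and A2, for all $K\ge1$, $P\in\mathcal P$ and $b\in[\beta,1]$,*
$$\sum_{k=1}^K\min\{\hat r_k-r_{x^k}(P),\,b\}\le b\,\rho_K .$$

At $b=1$ the cap is inactive, and this is an ordinary regret bound. Smaller values of $b$ show that the regret is concentrated on few iterations.

### 4.3 Algorithm design and analysis

For $K>\rho_K$, let $\bar\theta_K$ be the minimum over $P\in\mathcal P$ of the mean of the $K-\rho_K$ largest numbers among $r_{x^1}(P),\dots,r_{x^K}(P)$. The following is our main result.

**Theorem 4.1** (Trajectory-based convergence). *Under A1 and A2, Algorithm 1 with $\lambda=1/(\beta\Delta_k)$ satisfies, with $\rho_K$ given by (5),*
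$$\Delta_{K+1}\le\Delta_1\Big(\theta_K^\star+\frac{\rho_K}K\Big)^K\qquad\text{for all }K\ge1,\tag{6}$$
$$\Delta_{K+1}\le\Delta_1\,(\bar\theta_K+\beta)^{K-\rho_K}\qquad\text{whenever }K>\rho_K.\tag{7}$$
*The first $K$ iterations use at most $1+K+\min\{K,\,128\sqrt{mK}\log(eKB_0/\beta)\}$ oracle calls.*

For example, let $f$ be smooth and strongly convex, and let $\mathcal P$ be the diagonal matrices with entries in $[0,1/\mu]$. This set contains the optimal diagonal preconditioner, and $\beta=1$ gives $\rho_K=\mathcal O(n\log(2K\kappa))$. The bounds of [1] and [2] are $\mathcal O(n\kappa^2\sqrt K)$ and $\mathcal O(n\kappa^2)$.

*Remark 1.* The lookahead bound of [2] can be smaller when $LD_F$ is small or $K$ is exponentially large. Our proofs use the choice of $x^{k+1}$ only through (2). For smooth $f$, adding the lookahead points to the comparison therefore gives the smaller of the two regrets, at two more calls per iteration.

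#### 4.3.1 Hindsight and global convergence

Define the *contraction number* $\nu^\star\in[1,\infty]$ by
$$1-\frac1{\nu^\star}=\min_{P\in\mathcal P}\ \sup_{x:f(x)>f^\star}r_x(P).$$
This minimax problem appears in [1, Proposition 4.2]. In the setting of [1], the optimal preconditioner has $r_x\le1-1/\kappa^\star$ everywhere [1, Lemma 4.3], so $\nu^\star\le\kappa^\star$.

**Corollary 4.1** (Global convergence). *In the setting of Theorem 4.1, if $\beta\le1/\nu^\star$, then*
$$\Delta_{K+1}\le\Delta_1\exp\big(-(K-\rho_K)/\nu^\star\big).$$

Hence $\nu^\star\log(\Delta_1/\varepsilon)+\tilde{\mathcal O}(m)$ iterations suffice. Here $\tilde{\mathcal O}$ hides a logarithm of $m$, $LD$, $1/\beta$ and $\log(\Delta_1/\varepsilon)$. The cost of learning is not multiplied by $\nu^\star$.

*Remark 2.* The number $\nu^\star$ can be far below even $\sqrt{\kappa^\star}$. Take $f(x)=\sum_ia_i\phi(x_i)$ with $a_i>0$, $\phi(0)=0$ and $\phi'(u)=u+\min\{1,M[u-1]_+\}$. Since $\phi''$ takes the values $1$ and $M+1$, we have $\kappa^\star\ge M+1$. But $\phi'(u)/u\in[1,2]$, so the step with $P=\operatorname{diag}(1/(2a_i))$ multiplies each coordinate by a number in $[0,\frac12]$. By convexity, $r_x(P)\le\frac12$.

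## 5 Surrogates without the optimal value

### 5.1 Progress surrogate

For a probed point $y$, take
$$\lambda=1/[f(x^k)-f(y)]_+ .\tag{8}$$
If $y$ improves on $x^k$, the feedback linearizes the surrogate $-\log\big(f(x^k)-f(x^k-Pf'(x^k))\big)$. Otherwise it is a cutting plane. The only inputs are now $x^1$ and $\mathcal P$.

**Theorem 5.1** (Global convergence without $f^\star$). *Assume A1 and A2, and run Algorithm 1 with (8). If some $P\in\mathcal P$ and $\nu\ge1$ satisfy $r_{x^k}(P)\le1-1/\nu$ for all $k\le K$, then*
$$\Delta_{K+1}\le\Delta_1\exp\Big(-\frac{K-R(K,2\nu B_0)}{\nu}\Big),$$
*and at most $128\sqrt{mK}\log(2eK\nu B_0)$ iterations make a second probe.*

If $\nu^\star<\infty$, the method thus needs at most $(1+o(1))\,\nu^\star\log(1/\varepsilon)$ oracle calls as $\varepsilon\to0$.

### 5.2 Delayed ratio surrogate

Theorem 5.1 asks for a comparator that is good at every iterate. To compete with the average $\theta_K^\star$, observe that the probes of an iteration do not depend on its scale $\lambda$. The update can therefore wait until later progress reveals $\Delta_k$. We handle the delay by interleaving learners, as in [21].

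**Theorem 5.2** (Trajectory-based convergence without $f^\star$). *Assume A1 and A2, and fix $K$. Suppose an auxiliary method that does not use $f^\star$ reduces the gap of any starting point by the factor $1/(2K)$ within $T$ oracle calls. Then there is a method that does not use $f^\star$, makes at most three calls per iteration, and satisfies (1) with*
$$\rho_K=2T\big(R(K,B_0)+2\big).$$
*If $f$ is $L$-smooth and $\mu$-strongly convex with known $L,\mu$, one can take $T=\mathcal O(\min\{n,\sqrt\kappa\}\log(2K\kappa))$.*

The dependence on $\kappa$ and $K$ thus remains polylogarithmic.

## 6 Lower bounds

### 6.1 The regret

Call a method *monotone* if its iterates are queried points with nonincreasing values. All methods in this paper are monotone.

**Theorem 6.1.** *Let $n\ge2$ and $J,q\ge1$ be integers. Let $\mathcal P$ be the diagonal matrices with entries in $[0,D]$, where $D=21n\cdot32^J$. Consider a deterministic monotone method that starts with a call at $x^1=0$ and then makes at most $q$ calls per iteration. There are a function satisfying A1 with $L=100$ and $f^\star=0$, and an oracle for it, such that*
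$$\theta_K^\star=0\quad\text{and}\quad\Delta_{K+1}=\Delta_1\qquad\text{for all }1\le K\le(n-1)J/q .$$

At such a horizon, (1) forces $\rho_K\ge K$. Fix $q$, take $J\ge\max\{q,\log n\}$, and let $K=\lfloor(n-1)J/q\rfloor$. Then $\rho_K=\Omega(m\log(2K(1+LD)))$, which matches (5) with $\beta=1$ up to a constant. The hard function is not differentiable, so this establishes tightness on the class A1 and leaves open its smooth subclass.

### 6.2 The rate

One might hope to replace $\nu^\star$ by $\sqrt{\nu^\star}$ in Corollary 4.1. This fails even for smooth functions and a known scalar stepsize.

**Theorem 6.2.** *Let $q\ge2$ and $T\ge1$ be integers. For every deterministic method started at $0\in\mathbb R^{2(T+q)}$, there is a convex $2q$-smooth function $f$ such that*
$$r_x\big((1+\tfrac1{2q})I\big)\le1-\tfrac1{4q}\quad\text{for all non-optimal }x,$$
*while the output $\hat x$ after $T$ oracle calls satisfies*
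$$f(\hat x)-f^\star\ge\tfrac18(1-\tfrac1q)^{4T}\big(f(0)-f^\star\big).$$

So the class $\nu^\star\le\nu$, with $\nu\ge8$, requires $\Omega(\nu\log(1/\varepsilon))$ calls in high dimension, already for $m=1$.

## 7 Practical considerations

Algorithm 1 computes exact integrals on $\mathcal C$. These cost no oracle calls, but they are expensive, so Theorem 4.1 is a statement about oracle complexity. The next method uses only rank-one updates. It combines a perceptron update, an extragradient probe, and space dilation in the sense of Shor [16]. A recent variable-metric method in a similar spirit, for a common minimizer, is given in [17].

Identify the Frobenius ball of radius $D_F$ in $\operatorname{span}\mathcal P$, which contains $\mathcal P$, with the unit ball of $\mathbb R^m$. Put $d=m+1$. In iteration $k$, define $a(\xi)\in\mathbb R^d$ for $\xi=(z,t)\in\mathbb R^m\times\mathbb R$ as follows.

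- If $\|z\|<2t$, probe $p=z/t$. Let $g\in\partial r_{x^k}(p)$ be the resulting subgradient in these coordinates, and set $a(\xi)=(-g,\langle g,p\rangle)$.
- Otherwise, choose a unit vector $v$ with $\langle v,z\rangle=\|z\|$, and set $a(\xi)=(-v,2)$.

> **Algorithm 2** (Scaled gradient method with space dilation)
>
> **input** $x^1$, $f^\star$, $\mathcal P$. Set $M=I_d$, $w=0$, $\epsilon=1/(100d)$.
>
> **for** $k=1,2,\dots$
>
> 1. Set $a_1=a(M^{-1}w)$, $\ \omega_k=\min\{1,\epsilon/\|M^{-\top}a_1\|\}$ and $b_1=\omega_kM^{-\top}a_1$.
> 2. Set $a_2=a(M^{-1}(w+2b_1))$ and $b_2=\omega_kM^{-\top}a_2$.
> 3. Set $\gamma=\min\{\frac12,\|b_1\|/\|b_1-b_2\|\}$, $\ h=\gamma(b_1-b_2)$ and $A=I+hh^\top/\|h\|$. Replace $(M,w)$ by $(AM,\,A^{-1}(w+b_1-h))$.
> 4. If $\|w\|>\frac14$, replace $(M,w)$ by $(M/2,0)$.
> 5. Let $x^{k+1}$ be the best of $x^k$ and the probed points.

When a denominator vanishes, take $\omega_k=1$, $\gamma=\frac12$ or $A=I$, respectively. If $M^{-1}$ is stored, an update costs $\mathcal O(m^2)$ operations. When $\operatorname{span}\mathcal P$ is a sparsity pattern, forming the probes and subgradients costs a further $\mathcal O(m+n)$.

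**Theorem 7.1.** *Under A1 and A2, Algorithm 2 makes at most two calls per iteration and satisfies (1) for all $K$, with*
$$\rho_K=2+1250(m+1)^2\log\big(5K(1+LD_F)^2\big).$$

We have not optimized the constants or tested the methods numerically.

## 8 Conclusions and future directions

Competing with the best scaling matrix for the trajectory costs only a logarithm of the conditioning per degree of freedom, at asymptotically one oracle call per iteration. Several questions remain. We do not know whether smoothness permits a smaller regret, or whether the $\log K$ term is needed at long horizons. It is also open whether regret $\tilde{\mathcal O}(m)$ in (1) is possible without $f^\star$, or with $\mathcal O(m^2)$ arithmetic per iteration.

# Appendix

## A Proof of results in Section 3

### A.1 Auxiliary results

We use two classical facts; see [14, Section 5].

- Log-concavity of a distribution is preserved by linear maps and by conditioning on a halfspace. In one dimension, the tail function of such a distribution is log-concave.
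- (Grünbaum's inequality.) If a real random variable $U$ has a log-concave density and mean zero, then $\mathbb P(U>0)$ and $\mathbb P(U<0)$ are both at least $1/e$.

The next comparison is standard in reliability theory [18].

**Lemma A.1.** *If $V\ge0$ is bounded, with a log-concave density and mean $v$, then $\mathbb Ee^{sV}\le1/(1-sv)$ for every real $s<1/v$.*

*Proof.* The function $\phi(x)=\mathbb P(V>x)-e^{-x/v}$ has integral zero over $[0,\infty)$. Since $\log\mathbb P(V>x)+x/v$ is concave and vanishes at $0$, there is $x_0$ such that $\phi\ge0$ before $x_0$ and $\phi\le0$ after it. The map $x\mapsto se^{sx}$ is nondecreasing, so
$$\mathbb Ee^{sV}-\frac1{1-sv}=\int_0^\infty(se^{sx}-se^{sx_0})\,\phi(x)\,dx\le0.\qquad\square$$

### A.2 Proof of Lemma 3.1

The case $X=0$ is trivial, and $\lambda=\infty$ follows from finite $\lambda$ by bounded convergence. Put $U=\lambda X/3$, $u=\mathbb E[U]_+=\mathbb E[U]_->0$, and $p=\mathbb P(U<0)\in[1/e,1-1/e]$.

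Apply Lemma A.1 with $s=-1$ to $-U$ conditioned on $U<0$, whose mean is $u/p$. This gives
$$\alpha^-\ge\frac u{1+u/p}\ge\frac u{1+eu}.\tag{9}$$
Let $u'=\min\{u,(1-1/e)/3\}$. Convexity of the exponential on $[0,\frac13]$ gives
$$\alpha^+\le3(e^{1/3}-1)\,\mathbb E\min\{[U]_+,\tfrac13\}\le3(e^{1/3}-1)u'.$$
By (9), $\alpha^-\ge u'/(1+eu')\ge3u'/(e+2)$. The first claim follows because $(e^{1/3}-1)(e+2)<1.867<15/8$.

If $eu<1$, apply Lemma A.1 with $s=1$ to $U$ conditioned on $U>0$. This gives
$$\alpha^+\le\frac{u}{1-u/(1-p)}\le\frac u{1-eu}.$$
Hence $1/\alpha^+\ge1/u-e$, and this also holds trivially when $eu\ge1$. Together with (9), we get $1/\alpha^--1/\alpha^+\le2e$. Therefore
$$\alpha^+-\alpha^-\le2e\,\alpha^+\alpha^-\le\tfrac{15e}4(\alpha^-)^2\le11(\alpha^-)^2.\qquad\square$$

### A.3 Proof of Lemma 3.2

We argue by induction. By the choice of $P_{k,1}$, the variable $Y$ is $\lambda$ times a linear function with $\mathbb E_k$-mean zero. If there is a second probe, then $Y\not\equiv0$ and $S=\{Y>0\}$ has positive probability. In that case $Z=t\,a_{k,2}(Q)$ is a multiple of a linear function with mean zero conditionally on $S$.

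For finite scales, the update factor is the exponential of a minimum of affine functions. For infinite scales, it is a pointwise limit of such factors. So $w_{k+1}$ is log-concave. The factor is at least $1$ on $\{Y\ge0\}$ after one probe, and on $S\cap\{Z\ge0\}$ after two. These events have positive probability, so $W_{k+1}>0$.

Put $\alpha_k^+=\mathbb E_k[\psi(Y)]_+$. After one probe, Lemma 3.1 gives
$$W_{k+1}/W_k=1+\alpha_k^+-\alpha_k^-\le1+11(\alpha_k^-)^2\le1+m/k .$$

After two probes, $W_{k+1}/W_k=1+\mathbb E_k\psi(\min\{Y,Z\})$. Outside $S$ the integrand is at most $\psi(Y)$, so this region contributes at most $-\alpha_k^-$. On $S$,
$$\psi(\min\{Y,Z\})=\min\{\psi(Y),[\psi(Z)]_+\}-[\psi(Z)]_-\le\tfrac7{15}\psi(Y)+\tfrac8{15}[\psi(Z)]_+-[\psi(Z)]_- .$$
By Lemma 3.1 applied conditionally on $S$, the last two terms together have nonpositive integral over $S$. So $S$ contributes at most $\frac7{15}\alpha_k^+\le\frac78\alpha_k^-$. Adding the two contributions proves the claim. $\square$

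### A.4 Proof of Theorem 3.1

Let $N$ be the number of second probes. Each has $\alpha_k^->\frac14\sqrt{m/K}$, so Lemma 3.2 gives
$$\log W_{K+1}\le m\log(eK)-\frac N{32}\sqrt{m/K}.\tag{10}$$
The two-probe bound in Lemma 3.2 used only $Y\not\equiv0$. Hence $\log W_{K+1}\le m\log(eK)$ also holds for the variant with additional second probes.

Under $w_1$, the matrix $Q$ is uniform on $\mathcal P$, and $t$ is independent of $Q$ with $\mathbb P(t\le s)=s^{m+1}$. Fix $0<s\le1/b$. The event
$$\{Q\in(1-\delta)P+\delta\mathcal P,\ \ t\le s\}$$
has probability $\delta^ms^{m+1}$. On it, $\min\{t\,a_k(Q),1\}\ge tc_k$, and the conditional mean of $t$ is $s(m+1)/(m+2)$. Writing $C=\sum_kc_k$, Jensen's inequality gives
$$\log W_{K+1}\ge m\log\delta+(m+1)\log s+\frac{m+1}{3(m+2)}\,sC.\tag{11}$$

Take $s=1/b$. Since $b\le B$, (10) and (11) yield
$$C/b\le3(m+2)\log(eK^2B^2)\le R(K,B)-1.$$
Now take $s=\delta$. Since $C\ge-KB$, they yield
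$$\frac N{32}\sqrt{m/K}\le m\log(eK)+(2m+1)\log(KB)+\tfrac13\le4m\log(eKB).\qquad\square$$

## B Proof of results in Section 4

### B.1 Proof of Lemma 4.1

By (2), $\Delta_{K+1}/\Delta_1\le\prod_{k\in I}\hat r_k$. Apply the arithmetic-geometric mean inequality, and then $z\le e^{z-1}$. $\square$

### B.2 Proof of Proposition 4.1

Convexity and nonnegativity are immediate. For $\eta>0$, the function $\sqrt{f-f^\star+\eta}$ is locally Lipschitz. By A1, its derivative along any unit-speed line is at most $\sqrt{L/2}$ in absolute value wherever it exists. Letting $\eta\to0$ shows that $\sqrt{f-f^\star}$ is $\sqrt{L/2}$-Lipschitz. Since $\|Pf'(x)\|\le\|P\|\sqrt{2L(f(x)-f^\star)}$, we obtain $\sqrt{r_x(P)}\le1+L\|P\|$. $\square$

### B.3 Proof of Lemma 4.2

For any $\delta\in(0,1]$, Proposition 4.1 gives
$$r_{x^k}(Q)\le(1-\delta)r_{x^k}(P)+\delta B_0\le B_0\qquad\text{for }Q\in(1-\delta)P+\delta\mathcal P.\tag{12}$$
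Take $B=B_0/\beta$ and $\delta=1/(KB)$. By (2), (3) and (12), every such $Q$ satisfies
$$a_k(Q)\ge c_k:=\beta^{-1}\min\{b,\ \hat r_k-(1-\delta)r_{x^k}(P)-\delta B_0\}\in[-B,\,b/\beta].$$
Theorem 3.1 with cap $b/\beta\in[1,B]$ gives $\sum_k\beta c_k\le b(\rho_K-1)$. Moreover,
$$\beta c_k\ge\min\{b,\hat r_k-r_{x^k}(P)\}-\beta/K.$$
Sum over $k$ and use $\beta\le b$. $\square$

### B.4 Proof of Theorem 4.1

Fix $P\in\mathcal P$ and put $e_k=\hat r_k-r_{x^k}(P)\le1$. Lemma 4.2 with $b=1$ gives $\sum_ke_k\le\rho_K$. Lemma 4.1 then gives (6).

For (7), remove the $\rho_K$ indices with the largest $e_k$. Let $b$ be the smallest removed value and $I$ the set of remaining indices. If $b<\beta$, then $e_k<\beta$ on $I$. Otherwise, Lemma 4.2 reads
$$\rho_Kb+\sum_{k\in I}e_k\le b\rho_K.$$
In both cases the mean of $e_k$ over $I$ is at most $\beta$. The mean of $r_{x^k}(P)$ over $I$ is at most the mean of its $K-\rho_K$ largest values. Apply Lemma 4.1 to $I$ and minimize over $P$.

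The number of calls follows from the application of Theorem 3.1 in B.3. $\square$

### B.5 Proof of Corollary 4.1

Let $P$ attain $\nu^\star$, and take $b=1/\nu^\star$. Since $\hat r_k\le1$, we have $\min\{\hat r_k-r_{x^k}(P),b\}\ge b-(1-\hat r_k)$. Lemma 4.2 gives $\sum_k(1-\hat r_k)\ge b(K-\rho_K)$, and Lemma 4.1 finishes the proof. $\square$

## C Proof of results in Section 5

### C.1 Proof of Theorem 5.1

Let $B=2\nu B_0$, $\delta=1/(KB)$, and $\sigma=\frac1\nu(1-\frac1{2K})\ge\frac1{2\nu}$. By (12), every $Q\in(1-\delta)P+\delta\mathcal P$ has $r_{x^k}(Q)\le1-\sigma$.

Consider a probe $P_{k,i}$, and put $u=1-r_{x^k}(P_{k,i})\le1-\hat r_k$. By (3),
$$\langle G,P_{k,i}-Q\rangle\ge\Delta_k(\sigma-u).$$
If $u\le0$, then $a_{k,i}(Q)=+\infty$. If $u>0$, then $\lambda=1/(u\Delta_k)$ and $a_{k,i}(Q)\ge\sigma/u-1\ge1-u/\sigma$. Hence
$$a_k(Q)\ge c_k:=1-(1-\hat r_k)/\sigma\in[-B,1].$$
Theorem 3.1 with $b=1$ bounds the number of second probes and gives
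$$\sum_{k=1}^K(1-\hat r_k)\ge\sigma\big(K-R(K,B)+1\big)\ge\frac{K-R(K,B)}\nu .$$
Now apply Lemma 4.1. $\square$

### C.2 Proof of Theorem 5.2

Put $\gamma=1/(2K)$ and $\tau=2T$. We count the evaluation of the auxiliary method's output among its $T$ calls. Restart this method from the current iterate every $T$ iterations. Let it make one call per iteration, and include its point in the comparison that defines $x^{k+1}$. Then (2) holds and $\Delta_{k+\tau}\le\gamma\Delta_k$.

Run $\tau$ copies of the learner, one for each residue of $k$ modulo $\tau$. Each copy makes its second probe whenever $Y\not\equiv0$. Neither this test nor the probes depend on the current scale. The update for iteration $k$ is performed at the start of iteration $k+\tau$, with
$$\lambda=\frac{1-\gamma}{f(x^k)-f(x^{k+\tau})}.$$
This gives $\omega_k:=\lambda\Delta_k\in[1-\gamma,1]$.

Fix $P\in\mathcal P$ and a copy that has completed $K'\ge1$ updates by iteration $K$. Put $\delta=1/(K'B_0)$ and
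$$e_k=\hat r_k-(1-\delta)r_{x^k}(P)-\delta B_0\in[-B_0,1].$$
By (2), (3) and (12), Theorem 3.1 applies to this copy with $c_k=\omega_ke_k$, $b=1$ and $B=B_0$. Since $c_k\ge e_k-\gamma$, the sum of $\hat r_k-r_{x^k}(P)$ over its completed rounds is at most $R(K,B_0)+K'\gamma$.

Each copy has at most one pending round, which contributes at most $1$. The total regret is therefore at most $\tau(R(K,B_0)+1)+\frac12$, and Lemma 4.1 gives (1).

Finally, let $f$ be smooth and strongly convex, and let the starting point $x$ have gap $\Delta$.

- After $j$ steps, Nesterov's method has gap at most $2(1-\kappa^{-1/2})^j\Delta$ [15, Section 2.2].
- The ball of radius $\|\nabla f(x)\|/\mu$ around $x$ contains the minimizer, and $f-f^\star\le4\kappa^2\Delta$ on it. After $j$ calls, the center-of-gravity method on this ball has best gap at most $(1-1/e)^{j/n}\cdot4\kappa^2\Delta$ [13].

The better of the two methods gives the stated $T$. $\square$

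## D Proof of results in Section 6

### D.1 Proof of Theorem 6.1

**The function.** Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Given sign vectors $\sigma_0,\dots,\sigma_{J-1}\in\{\pm1\}^{n-1}$, set
$$s_j=4^{-j},\qquad c_0=4\cdot\mathbf 1,\qquad c_{j+1}=c_j-2s_j\sigma_j,\qquad z_j=y-tc_j .$$
Then $\|c_l-c_j\|_\infty\le\frac83s_j$ for $l\ge j$. For $0\le j<J$ and $1\le i<n$, define the pieces
$$U_j(x)=8^{-j}(\|z_j\|_\infty-3s_jt),\qquad V_{j,i}(x)=8^{-j}(\sigma_{j,i}z_{j,i}+s_jt).$$
Let $H$ be the maximum of these pieces and $-\frac1n\langle\mathbf 1,x\rangle$, and let $f=\frac12[1+H]_+^2$.

The function $H$ is a maximum of linear functions whose gradients have norm at most $\sqrt{1+(29/3)^2}<10$. So $f$ is convex and $\|g\|^2\le200f(x)$ for all $g\in\partial f(x)$. At $0$, the oracle returns $f(0)=\frac12$ and $f'(0)=-\mathbf 1/n$.

**The comparator.** The point $u=(c_J,1)$ has entries in $[1,7]$. At $u$,
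$$z_j=-2s_j\sigma_j+(c_J-c_{j+1}),\qquad \|c_J-c_{j+1}\|_\infty\le\tfrac23s_j.$$
So $U_j(u)$ and $V_{j,i}(u)$ are at most $-32^{-j}/3$, and $H(3\cdot32^Ju)\le-1$. Thus $f^\star=0$ and A1 holds with $L=100$. The matrix $P=3n\,32^J\operatorname{diag}(u)$ lies in $\mathcal P$ and has $r_0(P)=0$.

**The oracle.** We fix the signs adaptively so that every nonzero query has $H>0$. Repeated queries receive the same answer.

Suppose a nonzero query has $t\le0$. Then $U_0=\|z_0\|_\infty+3|t|>0$ and $V_{0,i}\le U_0$. Every piece with $j\ge1$ is at most $\frac18(\|z_0\|_\infty+4|t|)\le U_0$. The oracle answers using $U_0$ or the linear piece and fixes no sign.

Suppose $t>0$. Let $j$ be the first level with an unfixed sign. Among its unfixed coordinates, choose $i$ maximizing $|z_{j,i}|$, and fix $\sigma_{j,i}$ so that $\sigma_{j,i}z_{j,i}=|z_{j,i}|$. Let $v$ be the maximum at this query of all pieces now determined. These include $V_{j,i}$ and $U_j$, so
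$$8^jv\ge s_jt>0,\qquad 8^jv\ge\|z_j\|_\infty-3s_jt .$$
Whatever the remaining signs are, each undetermined piece at level $j$ is at most $V_{j,i}\le v$. Each piece at a later level is at most
$$8^{-j-1}(\|z_j\|_\infty+3s_jt)\le\tfrac78v.$$
So $H=v>0$, and the oracle answers using a determined piece that attains $v$.

This procedure answers $(n-1)J$ queries, after which any remaining signs are fixed arbitrarily. Every nonzero query has $f>f(0)$. A monotone method therefore stays at $0$ for $K\le(n-1)J/q$ iterations, and $\theta_K^\star=r_0(P)=0$. $\square$

### D.2 Proof of Theorem 6.2

Put $\omega=1-1/q$, $s=1/(2q)$ and $N=T+q$. For $y\in\mathbb R^N$, define
$$M_j(y)=\max_{i\le j}\omega^{j-i}y_i^2,\qquad F(y)=\frac1{4q}\sum_{j=1}^N\Big(M_j(y)+\max\{y_j^2,\,\omega M_j(y)\}\Big).$$
The function $F$ is convex, homogeneous of degree two, and nondecreasing in each $|y_i|$.

**Contraction.** Both terms with index $j$ are maxima of functions $a\,y_i^2$ with $i\le j$ and $0\le a\le\omega^{j-i}$. Hence every $g\in\partial F(y)$ has the form $g_i=c_iy_i$, where
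$$0\le c_i\le\frac1q\sum_{j\ge i}\omega^{j-i}\le1.$$
If $y_i^2>\omega M_i(y)$, the second term with index $i$ gives $c_i\ge s$. Otherwise $y_i^2\le\omega M_i(y)\le(1-s)M_i(y)$. In both cases,
$$(y_i-g_i)^2\le(1-s)M_i(y).$$
Since $\omega^{j-i}M_i\le M_j$ for $i\le j$, it follows that $M_j(y-g)\le(1-s)M_j(y)$. The second terms do not increase, and the first terms make up at least half of $F(y)$. Therefore
$$F(y-g)\le(1-s/2)F(y).$$

**Smoothing.** Let $E(y)=\min_p\{F(p)+\|y-p\|^2/(2s)\}$ be the Moreau envelope. It is convex and $2q$-smooth, its minimum is $0$, and $E\le F$. The minimizer $p$ satisfies $y=p+sg$, where $g=\nabla E(y)\in\partial F(p)$. Thus
$$E(y-(1+s)g)=E(p-g)\le F(p-g)\le(1-s/2)F(p)\le(1-\tfrac1{4q})E(y).\tag{13}$$
Also $p_i=y_i/(1+sc_i)$ with $c_i\in[0,1]$. So $\omega y_i^2\le p_i^2\le y_i^2$, and $E(y)\ge F(p)\ge\omega F(y)$.

**One new coordinate per call.** Let $z_i=\omega^{2i}$ and $h(x)=E(x-z)$. Suppose $x_i=0$ for all $i\ge k$, and let $p$ be the minimizer above for $y=x-z$. For $j>k$,
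$$p_j^2\le z_j^2=\omega^{4(j-k)}z_k^2\le\omega^{4(j-k)-1}p_k^2<\omega^{j-k+1}p_k^2 .$$
So coordinate $j$ is strictly inactive in every maximum defining $F(p)$. Hence $\nabla h(x)$ is supported on the first $k$ coordinates.

**The remaining gap.** Since $M_j(z)=\omega^{j+3}$, we have $h(0)\le F(z)\le\omega^4/2$. If $x_{T+1}=0$, then
$$h(x)\ge\frac\omega{4q}\,z_{T+1}^2\sum_{l=0}^{q-1}\omega^l=\frac{\omega(1-\omega^q)}4\,\omega^{4(T+1)}\ge\frac{\omega^{4(T+1)}}{16}\ge\frac{\omega^{4T}}8h(0).\tag{14}$$

**Rotation.** Let $f(x)=h(U^\top x)$, where $U\in\mathbb R^{2N\times N}$ has orthonormal columns $u_1,\dots,u_N$. Then $f$ is convex and $2q$-smooth, has $f^\star=0$, and inherits (13).

Denote the queries by $x^1,\dots,x^T$ and the output by $x^{T+1}$. Once $x^k$ is known, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x^1,\dots,x^k$. Choose the columns after $u_{T+1}$ orthogonal to all earlier columns and all of these points. Each choice has fewer than $2N$ constraints, so it is possible.

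Now $(U^\top x^k)_i=0$ for $i\ge k$. The answer at $x^k$ therefore depends only on $u_1,\dots,u_k$, and the construction is consistent. Apply (14) to $U^\top x^{T+1}$. $\square$

## E Proof of results in Section 7

### E.1 Proof of Theorem 7.1

Let $B=(1+LD_F)^2$. For $p$ in the unit ball, put $e_k(p)=\hat r_k-r_{x^k}(p)\in[-B,1]$. In both cases of the definition of $a(\xi)$,
$$\langle a(\xi),\xi\rangle\le0,\qquad\langle a(\xi),(p,1)\rangle\ge e_k(p).\tag{15}$$
In the first case this follows from convexity and (2). In the second it follows from $2t\le\|z\|$ and $2-\langle v,p\rangle\ge1$.

**The norm of $w$.** By (15), $\langle b_1,w\rangle\le0$ and $\langle b_2,w\rangle\le-2\langle b_2,b_1\rangle$. Since $b_1-h=(1-\gamma)b_1+\gamma b_2$,
$$\langle b_1-h,w\rangle\le-2\gamma\|b_1\|^2+2\langle h,b_1\rangle.$$
Consequently,
$$\begin{aligned}\|w+b_1-h\|^2-\|w\|^2&\le(1-4\gamma)\|b_1\|^2+2\langle h,b_1\rangle+\|h\|^2\\&\le(\tfrac32-4\gamma)\|b_1\|^2+3\|h\|^2\\&\le5\|h\|^2-\tfrac12\|b_1\|^2.\end{aligned}\tag{16}$$
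The last step holds because either $\gamma=\frac12$ or $\|h\|=\|b_1\|$. Note also that $\|h\|\le\|b_1\|\le\epsilon$ and $\|A^{-1}\|\le1$. Each iteration starts with $\|w\|\le\frac14$, so $\|w\|\le\frac12$ after step 3.

**Weighted regret.** Fix $p$, and put $\zeta=M(p,1)$ and $V=\langle w,\zeta\rangle-\|\zeta\|$. Before step 3, (15) and $\gamma\le\frac12$ give
$$\omega_ke_k(p)\le\min_{i=1,2}\langle b_i,\zeta\rangle\le\langle b_1,\zeta\rangle-2[\langle h,\zeta\rangle]_+=\langle b_1-h,\zeta\rangle-|\langle h,\zeta\rangle| .$$
After step 3, $V$ equals $\langle w+b_1-h,\zeta\rangle-\|A\zeta\|$ in terms of the old $w$ and $\zeta$. Since $\|A\zeta\|\le\|\zeta\|+|\langle h,\zeta\rangle|$, step 3 changes $V$ by at least $\omega_ke_k(p)$. Step 4 does not decrease $V$, because $\|w\|\le\frac12$. Initially $V\ge-\sqrt2$, so after $K$ iterations
$$\sum_{k=1}^K\omega_ke_k(p)\le\sqrt2-\tfrac12\|M(p,1)\|.\tag{17}$$
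In particular, $\|M(p,1)\|\le2(\sqrt2+KB)\le5KB$ on the unit ball. Taking $p$ to be $0$ and the signed coordinate vectors shows that every column of $M$ has norm at most $5KB$. By Hadamard's inequality, $\log\det M\le d\log(5KB)$.

**Iterations with $\omega_k<1$.** Let $\Phi=\log\det M-16d\|w\|^2$, which starts at $0$. We have $\det A=1+\|h\|$, so by (16), step 3 increases $\Phi$ by at least
$$\log(1+\|h\|)-80d\|h\|^2+8d\|b_1\|^2\ge8d\|b_1\|^2 .$$
Here we used $80d\|h\|^2\le0.8\|h\|\le\log(1+\|h\|)$. A reset in step 4 increases $\Phi$ by at least $d-d\log2>0$.

If $\omega_k<1$, then $\|b_1\|=\epsilon$, and $\Phi$ increases by at least $1/(1250d)$. There are thus at most $1250d^2\log(5KB)$ such iterations, and each has $(1-\omega_k)e_k(p)\le1$. Adding these terms to (17) gives
$$\sum_{k=1}^Ke_k(p)\le\sqrt2+1250d^2\log(5KB).$$
Lemma 4.1 now yields (1). $\square$
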